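# Doubly minimized Rényi mutual information: The correlating power of a gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much correlation can one use of a bipartite unitary gate create, if the input may be any mixed state with arbitrary finite-dimensional ancillas? For the non-minimized and the singly minimized Petz Rényi mutual information of order $\alpha\in(0,1)\cup(1,\infty)$ there is no bound, even for a CNOT gate. We show that for the doubly minimized Petz Rényi mutual information of every order $\alpha\in[0,\infty)$, mixed inputs never outperform pure ones, so the answer is a multiple of a Rényi entangling capacity. The same holds for the sandwiched version with $\alpha\in\{\frac12\}\cup[\frac23,\infty]$. In the Petz case, the answer is symmetric under $\alpha\mapsto2-\alpha$ on $[\frac12,\frac32]$ and is given by a semidefinite program for $\alpha\le\frac12$. We obtain a dimension-free speed limit for mixed states under Hamiltonian evolution. It holds for Petz orders in $[0,\frac32]$ and sandwiched orders in $[\frac12,2]$, and fails at all higher orders. For sandwiched orders in $(\frac12,\frac23)$, the isometric form of the reduction to pure states is false: appending a Bell pair can add strictly less to a mixed state than to any pure state. For general unitary gates, the reduction remains open at these orders.

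## 1. Introduction

### 1.1 Motivation and background

An interaction between two systems can be rated by how much it changes the correlations between them. We first recall the situation for entanglement, and then turn to Rényi mutual information.

*Entangling capacity.* Let $U$ be a unitary gate shared by Alice and Bob, who may also hold local ancillas. Write $A,B$ for their systems before the gate and $A',B'$ for their systems after it. The entangling capacity of order $\beta$ is

$$E_\beta(U):=\sup_{\psi}\big[H_\beta(A')_{U\psi}-H_\beta(A)_\psi\big],\tag{1.1}$$

where $H_\beta$ is the Rényi entropy and the supremum runs over all ancillas and pure states. The number $E_1(U)$ is the optimal rate of entanglement generation with $U$ [1, 2]. Its infinitesimal version is bounded by the small incremental entangling theorem [3, 4], which Kim et al. [5] extended to $\beta\ge\frac12$.

*Rényi mutual information.* For mixed states, marginal entropies no longer measure correlation. A substitute is the doubly minimized Petz Rényi mutual information (PRMI)

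$$I_\alpha^{\downarrow\downarrow}(A:B)_\rho:=\inf_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),\tag{1.2}$$

or its sandwiched counterpart $\widetilde I_\alpha^{\downarrow\downarrow}$ (SRMI). These extend a classical measure [6, 7]. Burri established their basic properties [8] and their role in correlation detection [9]. Fixing $\sigma_A=\rho_A$ gives the singly minimized variant $I_\alpha^{\uparrow\downarrow}$, and fixing also $\tau_B=\rho_B$ gives the non-minimized variant $I_\alpha^{\uparrow\uparrow}$.

The behavior of (1.2) under local operations is described in [8]. We ask about nonlocal ones, and define the *correlating power*

$$C_\alpha(U):=\sup_{\rho}\big[I_\alpha^{\downarrow\downarrow}(A':B')_{U\rho U^\dagger}-I_\alpha^{\downarrow\downarrow}(A:B)_\rho\big].\tag{1.3}$$

The supremum runs over all ancillas and all mixed states. The sandwiched version is denoted by $\widetilde C_\alpha(U)$.

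For $\alpha=1$, the difference in (1.3) is the sum of the changes of two marginal entropies. Each of them is at most $E_1(U)$ by purification, so $C_1(U)=2E_1(U)$. No such decomposition is available for $\alpha\neq1$. Indeed, for the other two variants the analogue of (1.3) can be infinite (Proposition 1).

### 1.2 Overview of results

*Reduction to pure states.* Our main result, Theorem 1, states that every finite-dimensional unitary gate satisfies

$$C_\alpha(U)=\begin{cases}\frac1{1-\alpha}E_\infty(U)&\text{if }\alpha\in[0,\frac12],\\[2pt] 2E_{\frac1{2\alpha-1}}(U)&\text{if }\alpha\in(\frac12,\infty).\end{cases}\tag{1.4}$$

It also determines $\widetilde C_\alpha(U)$ for $\alpha\in\{\frac12\}\cup[\frac23,\infty]$. The main tool is an operator inequality (Lemma 1) that carries a product reference state from one side of the gate to the other, independently of $\rho$. It changes both factors of the product, which is why the double minimization is needed.

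*Properties of the correlating power.* Theorem 2 shows that $C_\alpha(U)$ is symmetric about $\alpha=1$ on $[\frac12,\frac32]$. Among orders $\alpha\ge\frac12$ it is smallest at $\alpha=1$, and it is continuous there despite the unbounded ancillas. Theorem 3 gives a speed limit for mixed states, with sharp thresholds at Petz order $\frac32$ and sandwiched order $2$.

*The exceptional orders.* Theorem 1 is derived from a statement about isometries. Theorem 4 shows that this statement fails for the SRMI of every order in $(\frac12,\frac23)$. At these orders we determine $\widetilde C_\alpha(U)$ only for a class of unitaries, which contains all two-qubit gates.

*Related work.* The closest results are the pure-state formulas in [8] and the pure-state speed limit in [5]. The interaction strength used in Theorem 3, the entropy threshold $\beta=\frac12$, and the sharp constant at that threshold are due to [5]. What Theorem 3 adds is the passage to mixed states with no loss in the constant. That pure inputs suffice for entanglement generation is known from [1]. Dimension-dependent no-locking bounds for Rényi mutual information are reviewed in [10].

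Two ideas in the proofs are borrowed. Writing $\sqrt X\otimes\sqrt Y$ as a geometric operator mean comes from [8, Lemma 1], where it serves to prove joint convexity. The block-matrix estimate used for Petz orders below $\frac12$ follows Watrous's proof of stability of superoperator norms [11], which rests on [12].

*Outline.* Section 2 fixes notation and lists the standard facts we use. Section 3 states the results, and the appendices contain the proofs.

## 2. Preliminaries

### 2.1 Notation

All Hilbert spaces are finite-dimensional, logarithms are natural, and identity factors are often suppressed. We write $\mathcal S(A)$ for the states on $A$ and $\mathcal S_{>0}(A)$ for the positive definite states. Schatten (quasi-)norms are denoted by $\|\cdot\|_p$. For a vector $\psi\in AB$ with marginal $\psi_A$, we let $\|\psi\|_p$ be the $\ell_p$ (quasi-)norm of its Schmidt coefficients, so that $\|\psi\|_p^2=\|\psi_A\|_{p/2}$.

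To a real parameter $s\ne0$ we associate $p=p(s)\in(0,\infty]$ by

$$\tfrac1p=\max\{\tfrac12-s,\,0\}.$$

For $Z\ge0$, the Hölder and reverse Hölder inequalities give [13, Lemma 3.2]

$$\|Z\|_{p/2}=\begin{cases}\max_{\sigma\in\mathcal S}\operatorname{tr}[Z\sigma^{2s}]&\text{if }s\in(0,\frac12],\\ \inf_{\sigma\in\mathcal S_{>0}}\operatorname{tr}[Z\sigma^{2s}]&\text{if }s<0.\end{cases}\tag{2.1}$$

In particular, $\|\cdot\|_\gamma$ is superadditive on positive operators for $\gamma\le1$.

The geometric mean $P\#Q$ of $P,Q\geq0$ is the largest self-adjoint $Y$ with $\begin{pmatrix}P&Y\\Y&Q\end{pmatrix}\ge0$ [14]. Hence, for any linear map $W$,

$$W^\dagger PW\le P_0,\quad W^\dagger QW\le Q_0\quad\Longrightarrow\quad W^\dagger(P\#Q)W\le P_0\#Q_0.\tag{2.2}$$

Moreover, $(P\otimes1)\#(1\otimes Q)=\sqrt P\otimes\sqrt Q$.

### 2.2 Doubly minimized Rényi mutual information

We abbreviate the doubly minimized PRMI and SRMI across the cut between Alice and Bob by $I_\alpha(\rho)$ and $\widetilde I_\alpha(\rho)$. For a linear map $X$ with values in $AB$ and $\gamma\in(0,\infty]$, define

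$$F_{s,\gamma}(X):=\begin{cases}\max_{\sigma\in\mathcal S(A),\,\tau\in\mathcal S(B)}\|X^\dagger(\sigma\otimes\tau)^sX\|_\gamma&\text{if }s>0,\\ \inf_{\sigma\in\mathcal S_{>0}(A),\,\tau\in\mathcal S_{>0}(B)}\|X^\dagger(\sigma\otimes\tau)^sX\|_\gamma&\text{if }s<0.\end{cases}$$

This depends on $X$ only through $XX^\dagger$. For $\alpha\ne1$, both mutual informations equal

$$-\tfrac1s\log F_{s,\gamma}(X)\tag{2.3}$$

with the following parameters.

| | $s$ | $\gamma$ | $XX^\dagger$ |
|---|---|---|---|
| $I_\alpha(\rho)$ | $1-\alpha$ | $1$ | $\rho^\alpha$ |
| $\widetilde I_\alpha(\rho)$ | $\frac1\alpha-1$ | $\alpha$ | $\rho$ |

Here $\rho^0$ is the support projection. For $s<0$, the restriction to positive definite states does not change the infimum, because one can mix $\sigma$ and $\tau$ slightly with maximally mixed states.

For a unit vector $\psi$, [8, Theorems 2(t) and 3(m),(r)] evaluate (2.3) as

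$$-\tfrac2s\log\|\psi\|_{p}=\begin{cases}2H_{1/(1-2s)}(A)_\psi&\text{if }s\le\frac12,\\ \frac1sH_\infty(A)_\psi&\text{if }s\ge\frac12.\end{cases}\tag{2.4}$$

### 2.3 Norms of bipartite operators

Let $W:A_0B_0\to A_1B_1$ be linear. Given ancillas $R,S$, we set $A=A_0R$, $B=B_0S$, $A'=A_1R$, $B'=B_1S$. Define

$$\kappa_p(W):=\sup_{R,S}\ \sup_{0\ne\psi\in AB}\frac{\|W\psi\|_p}{\|\psi\|_p},\qquad \pi(W):=\inf\sum_k\|P_k\|_\infty\|Q_k\|_\infty,$$

where the infimum is over finite decompositions $W=\sum_kP_k\otimes Q_k$. The quasi-triangle inequality shows that $\kappa_p(W)<\infty$. Both $\kappa_1$ and $\pi$ are submultiplicative norms that equal $1$ on product unitaries, and $\kappa_1\le\pi$. Duality of Schatten norms gives

$$\kappa_p(W)=\kappa_{q}(W^\dagger)\qquad\text{for }p,q\in[1,\infty],\ \tfrac1p+\tfrac1q=1.\tag{2.5}$$

If bipartite vectors are identified with matrices, then $W$ acts as $T\mapsto\sum_kP_kTQ_k^{\mathsf T}$, and $\kappa_\infty(W)$ is the completely bounded norm of this map. It can therefore be computed by a semidefinite program [15]. By the factorization theorem for completely bounded maps [16, Theorem 8.4], for every $\kappa>\kappa_\infty(W)$ there is a finite decomposition

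$$W=\sum_kP_k\otimes Q_k,\qquad\sum_kP_kP_k^\dagger\le\kappa1,\qquad\sum_kQ_kQ_k^\dagger\le\kappa1.\tag{2.6}$$

## 3. Main results

### 3.1 Reduction to pure states

We begin by explaining why the question singles out the doubly minimized quantities.

**Proposition 1** (Unboundedness of the other variants). *Let $\alpha\in(0,1)\cup(1,\infty)$. One CNOT gate, acting on a classical state with ancillas, can increase $I_\alpha^{\uparrow\uparrow}$ and $I_\alpha^{\uparrow\downarrow}$ by an arbitrarily large amount.*

*Proof.* See Appendix A.

When both reference states are free, the following inequality applies.

**Lemma 1** (Transport of product states). *Let $W$ be linear, let $0\ne s\le\frac12$, and let $\kappa>\kappa_{p(s)}(W)$. Consider the inequality*

$$W^\dagger(\sigma'_{A'}\otimes\tau'_{B'})^sW\le\kappa^2(\sigma_A\otimes\tau_B)^s.\tag{3.1}$$

*(a) If $s>0$, then for all states $\sigma',\tau'$ there are states $\sigma,\tau$ satisfying (3.1).*

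*(b) If $s<0$, then for all positive definite states $\sigma,\tau$ there are positive definite states $\sigma',\tau'$ satisfying (3.1).*

*Proof.* See Appendix B.

**Theorem 1** (Reduction to pure states).

*(a) Isometries: Let $V:A_0B_0\to A_1B_1$ be an isometry, and consider the change $I_\alpha(V\rho V^\dagger)-I_\alpha(\rho)$ over all ancillas and states. For $\alpha\in(1,\infty)$ its supremum, and for $\alpha\in[0,1)$ its infimum, equals*

$$-\tfrac2s\log\kappa_{p(s)}(V)\tag{3.2}$$

*and is unchanged if only pure states are allowed. The same holds for $\widetilde I_\alpha$, with the supremum for $\alpha\in(1,\infty]$ and the infimum for $\alpha\in\{\frac12\}\cup[\frac23,1)$.*

*(b) Unitaries: Let $U:A_0B_0\to A_1B_1$ be unitary. Then (1.4) holds for all $\alpha\in[0,\infty)$. Moreover,*

$$\widetilde C_{1/2}(U)=E_\infty(U),\qquad\widetilde C_\alpha(U)=2E_{\frac\alpha{3\alpha-2}}(U)\quad\text{for }\alpha\in[\tfrac23,\infty].\tag{3.3}$$

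*Proof.* See Appendix C.

### 3.2 Properties of the correlating power

**Theorem 2** (Correlating power). *For every unitary $U:A_0B_0\to A_1B_1$, the following statements hold.*

*(a) Reflection symmetry: $C_\alpha(U)=C_{2-\alpha}(U)$ for $\alpha\in[\frac12,\frac32]$.*

*(b) Petz versus sandwiched: $\widetilde C_\alpha(U)=C_{2-1/\alpha}(U)$ for $\alpha\in\{\frac12\}\cup[\frac23,\infty]$.*

*(c) Monotonicity in $\alpha$: $C_\alpha(U)$ is non-increasing on $[\frac12,1]$ and non-decreasing on $[1,\infty)$.*

*(d) Continuity at $\alpha=1$: Let $\delta=|\alpha-1|\in(0,\frac18]$, $d=\max(\dim A_0,\dim A_1)$, and $L=\log(d^2/\delta)$. If $\delta L\le\frac14$, then*

$$0\le C_\alpha(U)-C_1(U)\le c\,\delta L^2$$

*with an absolute constant $c$.*

*(e) Semidefinite formula: $C_\alpha(U)=\frac2{1-\alpha}\log\kappa_1(U)$ for $\alpha\in[0,\frac12]$, and $C_{3/2}(U)=4\log\kappa_1(U)$. The number $\kappa_1(U)$ is the value of a semidefinite program.*

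*(f) Unitary Schmidt operators: Suppose $U=\sum_kc_kP_k\otimes Q_k$, where $(P_k)$ and $(Q_k)$ are Hilbert–Schmidt orthogonal families of unitaries. Then $\kappa_1(U)=\sum_k|c_k|$, and*

$$\widetilde C_\alpha(U)=\tfrac\alpha{1-\alpha}E_\infty(U)=\tfrac{2\alpha}{1-\alpha}\log\sum_k|c_k|\qquad\text{for all }\alpha\in[\tfrac12,\tfrac23].$$

*Proof.* See Appendix D.

*Remark 1 (Two-qubit gates).* Every two-qubit gate has the form required in (f) [17]. For the CNOT gate, $\sum_k|c_k|=\sqrt2$ and $E_1\ge\log2$. By (c) and (e), $C_\alpha(\mathrm{CNOT})=2\log2$ throughout $[\frac12,\frac32]$, in contrast to Proposition 1.

*Remark 2 (Strong converse).* Item (d) implies a strong converse for the capacity in [1], by the usual argument from continuity in the order. Suppose a protocol starts from a pure product state and uses $U$ a total of $N$ times, together with finitely many rounds of local operations and classical communication. Let $f$ be the squared fidelity of its output with a maximally entangled vector $\Phi_M$ of rank $M$.

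Record all Kraus indices, including those for discarding systems, so that the state becomes a family of unnormalized vectors $\psi_x$. Let $p=p(-\delta)$ with $\delta\in(0,\frac12]$. The sum $\sum_x\|\psi_x\|_p^2$ starts at $1$ and grows by at most a factor $\kappa_p(U)^2$ per gate. Local operations do not increase it, by superadditivity of $\|\cdot\|_{p/2}$ on the other party's marginals. Hölder's inequality gives

$$f=\sum_x|\langle\Phi_M|\psi_x\rangle|^2\le M^{-2\delta}\kappa_p(U)^{2N}=e^{-\delta(2\log M-NC_{1+\delta}(U))}.$$

By (d), $f$ decays exponentially at every fixed rate $\frac1N\log M>E_1(U)$.

### 3.3 A speed limit for mixed states

**Theorem 3** (Speed limit). *Let $H=H_A+H_B+H_{\rm int}$ be a Hamiltonian on $AB$ with arbitrary local terms, and let $J=\kappa_1(H_{\rm int})$. For any state $\rho$, let $\rho_t=e^{-itH}\rho e^{itH}$.*

*(a) Bound: For $\alpha\in[0,\frac32]$ and $t\in\mathbb R$,*

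$$|I_\alpha(\rho_t)-I_\alpha(\rho)|\le4J|t|.\tag{3.4}$$

*The same bound holds for $\widetilde I_\alpha$ with $\alpha\in\{\frac12\}\cup[\frac23,2]$. For $\widetilde I_\alpha$ with $\alpha\in(\frac12,\frac23)$, it holds with $\pi(H_{\rm int})$ in place of $J$.*

*(b) Optimal constant: The constant $4$ cannot be lowered at the Petz orders $\frac12,\frac32$ or at the sandwiched orders $\frac23,2$.*

*(c) Thresholds: For Petz orders $\alpha>\frac32$ and sandwiched orders $\alpha>2$, no finite constant can replace $4$, even for two qubits.*

*Proof.* See Appendix E.

*Remark 3 (Area laws).* Consider a lattice Hamiltonian with bounded finite-range terms and fixed local dimension. Then $\pi(H_{\rm int})$ is at most proportional to the size of the boundary between $A$ and $B$. Hence, at the orders in (a), an area law of a mixed initial state persists for any fixed time.

*Remark 4 (Previous results on entangling rates).* The unit ball of $\|\cdot\|_1$ is the convex hull of the product unit vectors, so $J$ is the spectral-entangling strength of [5]. By [5, Theorem 1], pure states obey $|\frac{\mathrm d}{\mathrm dt}H_\beta(A)|\le c_\beta J$ for $\beta\ge\frac12$, where $c_{1/2}=c_\infty=2$ and $c_1=4/e$. Theorem 1 transfers each of these bounds to mixed states. Thus, for $\alpha\in[\frac12,\frac32]$, the constant in (3.4) can be replaced by $2c_{1/(2\alpha-1)}$.

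### 3.4 The exceptional sandwiched orders

Let $\Phi$ be a two-qubit Bell state shared by Alice and Bob. The map $\rho\mapsto\rho\otimes\Phi$ is implemented by an isometry. For $\alpha\in(\frac12,\frac23)$, it raises the SRMI of every pure state by exactly $\widetilde I_\alpha(\Phi)=\frac\alpha{1-\alpha}\log2$, by (2.4).

**Theorem 4** (Failure of the reduction). *For every $\alpha\in(\frac12,\frac23)$ there is a state $\rho$ on $\mathbb C^8\otimes\mathbb C^8$ such that*

$$\widetilde I_\alpha(\rho\otimes\Phi)<\widetilde I_\alpha(\rho)+\widetilde I_\alpha(\Phi).\tag{3.5}$$

*Hence, among the sandwiched orders $\alpha\ge\frac12$ with $\alpha\ne1$, the range in Theorem 1(a) is exact.*

*Proof.* See Appendix F.

*Remark 5 (Additivity).* Additivity of the SRMI was conjectured for $\alpha\ge\frac12$ in [18] and proved for $\alpha\ge\frac23$ in [8]. By (3.5), it fails on $(\frac12,\frac23)$ even when one factor is a single Bell pair. A Bell pair causes no such failure at sandwiched order $\frac12$ or at any Petz order below $1$, by Theorem 1(a). We do not know whether mixed inputs can outperform pure inputs for a *unitary* gate at sandwiched orders in $(\frac12,\frac23)$.

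## Appendix A. Proof of Proposition 1

Alice holds a target bit equal to $0$ and a variable $R$ that is uniform on $m$ values. Bob holds a control bit, independent of $R$, which equals $f\in\{0,1\}$ with probability $q_f>0$. His ancilla holds a copy of $R$ if $f=1$ and a fixed symbol if $f=0$. The CNOT gate copies $f$ to Alice.

For a classical distribution $P$, the definition and Sibson's formula [8, Proposition 1(g)] give

$$e^{(\alpha-1)I_\alpha^{\uparrow\uparrow}}=\sum_{x,y}P(x,y)^\alpha\big(P(x)P(y)\big)^{1-\alpha},\qquad e^{\frac{\alpha-1}\alpha I_\alpha^{\uparrow\downarrow}}=\sum_y\Big(\sum_xP(x,y)^\alpha P(x)^{1-\alpha}\Big)^{1/\alpha}.$$

The gate changes these two sums as follows:

$$q_0+q_1m^{\alpha-1}\ \longmapsto\ q_0^{2-\alpha}+q_1^{2-\alpha}m^{\alpha-1},$$

$$q_0+q_1m^{1-1/\alpha}\ \longmapsto\ q_0^{1/\alpha}+q_1^{1/\alpha}m^{1-1/\alpha}.$$

As $m\to\infty$, the increase of either mutual information tends to $-\log q_1$ if $\alpha>1$, and to $-\log q_0$ if $\alpha<1$. Both limits can be made arbitrarily large. ∎

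## Appendix B. Proof of Lemma 1

Write $p=p(s)$ and $\kappa_p=\kappa_p(W)$. Purifying $M\in\mathcal S(AB)$ into Bob's ancilla shows that

$$\|\operatorname{tr}_{B'}[WMW^\dagger]\|_{p/2}\le\kappa_p^2\,\|M_A\|_{p/2}.\tag{B.1}$$

We first prove the one-sided inequality

$$W^\dagger(\sigma'^{\,2s}\otimes1)W\le\kappa^2\,\sigma^{2s}\otimes1,\tag{B.2}$$

with the quantifiers stated in the lemma.

*Case 1: $s\in(0,\frac12]$.* Fix $\sigma'$. The set $\mathcal K=\{Y_A\ge0:\|Y\|_{1/(2s)}\le1\}$ is compact and convex. By (2.1) and (B.1), every state $M$ satisfies

$$\operatorname{tr}[MW^\dagger\sigma'^{\,2s}W]\le\kappa^2\|M_A\|_{p/2}=\kappa^2\max_{Y\in\mathcal K}\operatorname{tr}[MY].$$

By the minimax theorem [19], a single $Y\in\mathcal K$ works for all $M$. Thus $W^\dagger\sigma'^{\,2s}W\le\kappa^2Y\otimes1$. Since $Y\le\sigma^{2s}$ for some state $\sigma$, (B.2) follows.

*Case 2: $s<0$.* Fix $\sigma>0$. The set $\mathcal K=\{Y_{A'}>0:\operatorname{tr}[Y^{1/(2s)}]\le1\}$ is convex, because the trace of a convex scalar function is convex. By (2.1) and (B.1), every state $M$ satisfies

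$$\inf_{Y\in\mathcal K}\operatorname{tr}[MW^\dagger YW]\le\kappa_p^2\|M_A\|_{p/2}\le\kappa_p^2\operatorname{tr}[M\sigma^{2s}].$$

As $\mathcal S(AB)$ is compact, the minimax theorem gives

$$\inf_{Y\in\mathcal K}\lambda_{\max}\big(W^\dagger YW-\kappa_p^2\sigma^{2s}\big)\le0.$$

Since $\sigma^{2s}\ge1$ and $\kappa>\kappa_p$, some $Y\in\mathcal K$ satisfies $W^\dagger YW\le\kappa^2\sigma^{2s}$. The state $\sigma'\propto Y^{1/(2s)}$ obeys $\sigma'^{\,2s}\le Y$, which proves (B.2).

In both cases, exchanging Alice and Bob gives

$$W^\dagger(1\otimes\tau'^{\,2s})W\le\kappa^2\,1\otimes\tau^{2s}\tag{B.3}$$

with the same $\kappa$, because $\|\psi\|_p$ is symmetric in the two parties. Applying (2.2) to (B.2) and (B.3) yields (3.1). ∎

## Appendix C. Proof of Theorem 1

### C.1 Lemma for Theorem 1

**Lemma 2** (Response of $F_{s,\gamma}$ to a linear map). *Let $W$ and $X$ be linear maps as in Section 2. The inequality*

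$$F_{s,\gamma}(WX)\le\kappa_{p(s)}(W)^2\,F_{s,\gamma}(X)\tag{C.1}$$

*holds in each of the following cases.*

*(a) $0\ne s\le\frac12$ and $\gamma\in(0,\infty]$.*

*(b) $s\in[\frac12,1]$ and $\gamma=1$.*

*(c) $s=1$ and $\gamma=\frac12$.*

*In addition, for all $s>0$ and $\gamma\ge\frac12$,*

$$F_{s,\gamma}(WX)\le\pi(W)^2F_{s,\gamma}(X).\tag{C.2}$$

*Proof of (a).* Multiply (3.1) by $X^\dagger$ on the left and $X$ on the right, and use that $\|\cdot\|_\gamma$ is monotone on positive operators. Then maximize over $\sigma',\tau'$ if $s>0$, or take the infimum over $\sigma,\tau$ if $s<0$. Finally let $\kappa\downarrow\kappa_p(W)$.

*Proof of (b).* Put $u=1/s\in[1,2]$, $M=XX^\dagger$, and $F=F_{s,1}(X)$. For all operators $G$ on $A$ and $G'$ on $B$,

$$|\operatorname{tr}[M(G\otimes G')]|\le F\,\|G\|_u\|G'\|_u.\tag{C.3}$$

For positive operators this is the definition of $F$. In general, polar decomposition and the Cauchy–Schwarz inequality bound the square of the left-hand side by $\operatorname{tr}[M(|G|\otimes|G'|)]\operatorname{tr}[M(|G^\dagger|\otimes|G'^\dagger|)]$, which reduces the claim to the positive case.

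Fix $\sigma',\tau'$ and a decomposition (2.6). Set $x_k=\sigma'^{\,s/2}P_k$ and $y_k=\tau'^{\,s/2}Q_k$. The block matrix $(x_k^\dagger x_l)_{k,l}$ has the same nonzero eigenvalues as $\sum_kx_kx_k^\dagger\le\kappa\sigma'^{\,s}$. Its $u$-norm is therefore at most $\kappa$.

If a matrix $T$ is divided into block rows $T_k$, superadditivity gives

$$\|T\|_u^2=\Big\|\sum_kT_k^\dagger T_k\Big\|_{u/2}\ge\sum_k\|T_k\|_u^2.$$

The same holds for block columns. Using both, we find $\sum_{k,l}\|x_k^\dagger x_l\|_u^2\le\kappa^2$, and likewise for the $y_k$. By (C.3) and Cauchy–Schwarz,

$$\operatorname{tr}[MW^\dagger(\sigma'\otimes\tau')^sW]=\sum_{k,l}\operatorname{tr}[M(x_k^\dagger x_l\otimes y_k^\dagger y_l)]\le F\sum_{k,l}\|x_k^\dagger x_l\|_u\|y_k^\dagger y_l\|_u\le\kappa^2F.$$

Maximizing over $\sigma',\tau'$ and letting $\kappa\downarrow\kappa_\infty(W)$ proves (b).

*Proof of (c) and (C.2).* For $s>0$, polar decomposition of arbitrary local operators $x,y$ gives

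$$\|(x\otimes y)X\|_{2\gamma}\le F_{s,\gamma}(X)^{1/2}\|x\|_{2/s}\|y\|_{2/s}.$$

Take any decomposition $W=\sum_kP_k\otimes Q_k$ and define $x_k,y_k$ as above. Since $2\gamma\ge1$, the triangle inequality yields

$$\|(\sigma'\otimes\tau')^{s/2}WX\|_{2\gamma}\le F_{s,\gamma}(X)^{1/2}\sum_k\|x_k\|_{2/s}\|y_k\|_{2/s}.\tag{C.4}$$

The bounds $\|x_k\|_{2/s}\le\|P_k\|_\infty$ and $\|y_k\|_{2/s}\le\|Q_k\|_\infty$ prove (C.2). For $s=1$, choose the decomposition (2.6). Then $\sum_k\|x_k\|_2^2\le\kappa$ and $\sum_k\|y_k\|_2^2\le\kappa$, so the sum in (C.4) is at most $\kappa$. This proves (c). ∎

### C.2 Proof of Theorem 1

*Proof of (a).* If $X$ represents $\rho$ in (2.3), then $VX$ represents $V\rho V^\dagger$, because $(V\rho V^\dagger)^\alpha=V\rho^\alpha V^\dagger$. The change of the mutual information is therefore

$$-\frac1s\log\frac{F_{s,\gamma}(VX)}{F_{s,\gamma}(X)}.$$

Lemma 2 bounds the ratio by $\kappa_p(V)^2$. Its part (a) covers Petz orders $\alpha\ge\frac12$ and sandwiched orders $\alpha\ge\frac23$, part (b) covers Petz orders $\alpha\le\frac12$, and part (c) covers sandwiched order $\frac12$. For a pure state the ratio is $\|V\psi\|_p^2/\|\psi\|_p^2$ by (2.4), and its supremum is $\kappa_p(V)^2$. Since $s<0$ exactly when $\alpha>1$, the claim follows.

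*Proof of (b).* For $\alpha>1$, apply (a) to $U$. For $\alpha<1$, apply (a) to $U^\dagger$: the supremum of the change under $U$ is the negative of the infimum of the change under $U^\dagger$. In both cases pure states suffice, and (2.4) gives (1.4) and (3.3).

For $\alpha=1$, the joint entropy is conserved, so the change is

$$[H(A')-H(A)]+[H(B')-H(B)].$$

Purifying into Bob's ancilla bounds the first bracket by $E_1(U)$, and purifying into Alice's ancilla bounds the second. For pure states the two brackets coincide. ∎

## Appendix D. Proof of Theorem 2

By Theorem 1(a) and its application to $U^\dagger$,

$$C_{1+\delta}(U)=\tfrac2\delta\log\kappa_{p(-\delta)}(U)\quad(\delta>0),\qquad C_{1-\delta}(U)=\tfrac2\delta\log\kappa_{p(\delta)}(U^\dagger)\quad(0<\delta\le1).\tag{D.1}$$

*Proof of (a), (b), (e).* For $\delta\le\frac12$, the indices $p(\delta)$ and $p(-\delta)$ are conjugate, so (2.5) proves (a). Comparing (1.4) with (3.3) proves (b). For $\delta\ge\frac12$ we have $\kappa_{p(\delta)}(U^\dagger)=\kappa_\infty(U^\dagger)=\kappa_1(U)$. Together with (a) and Section 2.3, this proves (e).

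*Proof of (c).* Let $0<\delta'<\delta$, and apply Lemma 1(b) with $W=U$ and $s=-\delta$. The power $\delta'/\delta$ is operator monotone and commutes with unitary conjugation. Hence

$$U^\dagger(\sigma'\otimes\tau')^{-\delta'}U\le\kappa^{2\delta'/\delta}(\sigma\otimes\tau)^{-\delta'}.$$

As in Lemma 2(a), this implies $C_{1+\delta'}(U)\le\frac2\delta\log\kappa$, and thus $C_{1+\delta'}(U)\le C_{1+\delta}(U)$. For a fixed state, $I_\alpha$ is continuous in $\alpha$ [8, Theorem 2(o)], so also $C_1(U)\le C_{1+\delta}(U)$. The interval $[\frac12,1]$ is covered by (a).

*Proof of (d).* By (a) and (c), it suffices to bound $C_{1+\delta}(U)$ from above. All implicit constants below are absolute.

Let $p=p(-\delta)$ and $\|\psi\|_p=1$. We may restrict $R$ to the support of $\psi_R$. Put $\sigma=\psi_A^{p/2}$ and $\varphi=\sigma^{-\delta}\psi$, with the inverse taken on the support. Then $\varphi$ is a unit vector with $\varphi_A=\sigma$. Let $\omega=(U\varphi)_{A'}$. The states $\sigma$ and $\omega$ have the same marginal $\nu>0$ on $R$. Define

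$$\hat\sigma=(1-\delta)\sigma+\delta\,\frac{1_{A_0}\otimes\nu}{\dim A_0},\qquad\hat\omega=(1-\delta)\omega+\delta\,\frac{1_{A_1}\otimes\nu}{\dim A_1},\qquad Z=U^\dagger\hat\omega U.$$

The standard inequality $\sigma_{A_0R}\le(\dim A_0)\,1\otimes\sigma_R$, and its analogue for $\omega$, show that $\hat\sigma$ and $\hat\omega$ lie between $\frac\delta d\nu$ and $d\nu$. Since $U$ does not act on $R$,

$$e^{-L}\hat\sigma\le Z\le e^L\hat\sigma.$$

By operator monotonicity, $\|Z^{-x}\hat\sigma^x\|_\infty\le e^{L|x|}$ for real $|x|\le\frac12$, and $D:=\log\hat\sigma-\log Z$ satisfies $\|D\|_\infty\le L$. The entire function $K(z)=\hat\sigma^zZ^{-2z}\hat\sigma^z$ thus has norm at most $e$ on the circle $|z|=\frac1{2L}$. Since $\delta L\le\frac14$, Cauchy's estimates give

$$K(\delta)=1+2\delta D+O(\delta^2L^2).\tag{D.2}$$

Let $\chi=\hat\sigma^{-\delta}\psi=\hat\sigma^{-\delta}\sigma^\delta\varphi$. From $\hat\sigma\ge(1-\delta)\sigma$ we get $\|\chi\|_2^2\le(1-\delta)^{-2\delta}=1+O(\delta^2)$. Non-negativity of the Petz divergence gives $\langle\varphi|\chi\rangle=\operatorname{tr}[\sigma^{1+\delta}\hat\sigma^{-\delta}]\ge1$. Hence $\|\chi-\varphi\|_2=O(\delta)$. Furthermore,

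$$\langle\varphi|D|\varphi\rangle=\operatorname{tr}[\sigma\log\hat\sigma]-\operatorname{tr}[\omega\log\hat\omega]\le H(\omega)-H(\sigma)-\log(1-\delta)\le E_1(U)+O(\delta).$$

By (2.1) and (D.2),

$$\|U\psi\|_p^2\le\langle\psi|Z^{-2\delta}|\psi\rangle=\langle\chi|K(\delta)|\chi\rangle\le1+2\delta E_1(U)+O(\delta^2L^2).$$

This estimate is uniform in $\psi$ and in the ancillas. By (D.1), $C_{1+\delta}(U)\le2E_1(U)+O(\delta L^2)$.

*Proof of (f).* Clearly $\kappa_1(U)\le\pi(U)=\pi(U^\dagger)\le\sum_k|c_k|$. Apply $U$ to the product of maximally entangled vectors on $A_0R$ and $B_0S$. The output has Schmidt coefficients $|c_k|$, so both inequalities are equalities. By (C.2) with $W=U^\dagger$,

$$\widetilde C_\alpha(U)\le\tfrac2s\log\kappa_1(U)=\tfrac2s\log\kappa_\infty(U^\dagger)=\tfrac1sE_\infty(U).$$

Pure states give the reverse inequality by (2.4). ∎

## Appendix E. Proof of Theorem 3

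*Proof of (a).* The exponential series gives $\kappa_1(e^{-itH_{\rm int}})\le e^{J|t|}$. Since $\kappa_1$ is submultiplicative and equals $1$ on product unitaries, the Lie product formula gives $\kappa_1(e^{-itH})\le e^{J|t|}$. By Theorem 2(a), (c), (e),

$$C_\alpha(e^{\pm itH})\le4\log\kappa_1(e^{\pm itH})\le4J|t|\qquad\text{for }\alpha\in[0,\tfrac32].$$

This proves (3.4). Theorem 2(b) transfers it to the sandwiched orders $\{\frac12\}\cup[\frac23,2]$.

The same argument gives $\pi(e^{\pm itH})\le e^{\pi(H_{\rm int})|t|}$. For sandwiched orders in $(\frac12,\frac23)$, (C.2) then bounds the absolute change by $\frac2s\pi(H_{\rm int})|t|$, and $\frac2s\le4$.

*Proof of (b), (c).* Let $H=H_{\rm int}=\sigma_z\otimes\sigma_z$, so that $J=1$. The vector $|{+}{+}\rangle$ evolves to $\cos t\,|{+}{+}\rangle-i\sin t\,|{-}{-}\rangle$. By (2.4), as $t\downarrow0$,

$$I_{3/2}(\rho_t)=\widetilde I_2(\rho_t)=4\log(\cos t+\sin t)=4t+O(t^2).$$

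Thus the constant is optimal at these two orders. By Theorem 2(a), (b), it is also optimal at Petz order $\frac12$ and sandwiched order $\frac23$.

At the orders in (c), the mutual information of $\rho_t$ is $2H_\beta(A)$ for some $\beta\in(0,\frac12)$. This equals $\frac2{1-\beta}t^{2\beta}(1+o(1))$, which is not $O(t)$. ∎

## Appendix F. Proof of Theorem 4

Let $s=\frac1\alpha-1\in(\frac12,1)$, so that $\alpha s=1-\alpha$. Write $F=F_{s,\alpha}$.

### F.1 The state

Let $A=B=\mathbb C^2\otimes\mathbb C^4$. For $j=1,2,3$, let $Z_j$ be the Pauli matrices on the first factor, and let $T_j=1\otimes|j\rangle\langle0|$. For $\ell,\varepsilon>0$, define

$$\Gamma=\sum_{i=0}^1|i,0\rangle_A|i,0\rangle_B,\qquad\xi_j=(\ell Z_j+T_j)_A\,\Gamma+(T_j)_B\,\Gamma.$$

Let $X:\mathbb C^4\to AB$ have the columns $Xe_0=\Gamma$ and $Xe_j=\sqrt\varepsilon\,\xi_j$. Put $\rho=XX^\dagger/\operatorname{tr}[XX^\dagger]$, and let $\Omega=|00\rangle+|11\rangle$ be the unnormalized Bell vector. By (2.3),

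$$\widetilde I_\alpha(\rho\otimes\Phi)-\widetilde I_\alpha(\rho)=\frac{\log2}s-\frac1s\log\frac{F(X\otimes\Omega)}{F(X)}.$$

It therefore suffices to show $F(X\otimes\Omega)>F(X)$. We will prove that, for fixed $\ell$ and $\varepsilon\to0$,

$$F(X\otimes\Omega)\ge1+2^{1-s}(3+3\ell^2)\,\varepsilon+o(\varepsilon),\tag{F.1}$$

$$F(X)\le1+(\ell^2+2^{1-s}3^s\Lambda)\,\varepsilon+o(\varepsilon),\tag{F.2}$$

where $\Lambda=\big(2+(1+2\ell^2)^{1/(1-s)}\big)^{1-s}$.

Since $3^s\Lambda=3+2\ell^2+O(\ell^4)$, the coefficient in (F.1) exceeds that in (F.2) by $(2^{1-s}-1)\ell^2+O(\ell^4)$. As $s<1$, the theorem follows by choosing first $\ell$ and then $\varepsilon$ sufficiently small.

### F.2 Proof of (F.1)

Let $x$ be the unit vector on Alice's side in which her two qubits are in the state $\Omega/\sqrt2$ and her factor $\mathbb C^4$ is in the state $|0\rangle$. Let $y$ be the same vector on Bob's side. Taking partial inner products, we have $\langle y|\Gamma\otimes\Omega\rangle=x$, $\langle x|\Gamma\otimes\Omega\rangle=y$, and

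$$\langle y|\xi_j\otimes\Omega\rangle=(\ell Z_j+T_j)x,\qquad\langle x|\xi_j\otimes\Omega\rangle=(\ell Z_j^{\mathsf T}+T_j)y.$$

The first three of these vectors are orthogonal to $x$ and to each other, and have squared length $1+\ell^2$. The same holds for the other three with respect to $y$. Let $\Pi$ and $\Pi'$ project onto the two spans, and choose

$$\sigma=(1-3a)xx^\dagger+a\Pi,\qquad\tau=(1-3a)yy^\dagger+a\Pi',\qquad a=2^{-s}(1+\ell^2)\varepsilon.$$

Dropping the positive term $a^{2s}\Pi\otimes\Pi'$ from $(\sigma\otimes\tau)^s$ gives

$$(X\otimes\Omega)^\dagger(\sigma\otimes\tau)^s(X\otimes\Omega)\ge\operatorname{diag}\big((1-3a)^{2s},\lambda,\lambda,\lambda\big),$$

where $\lambda=2\varepsilon(1+\ell^2)a^s(1-3a)^s=(2a)^{1/\alpha}(1-3a)^s$. Hence

$$F(X\otimes\Omega)^\alpha\ge1-6(1-\alpha)a+6a+O(\varepsilon^2).$$

Thus $F(X\otimes\Omega)\ge1+6a+O(\varepsilon^2)$, which is (F.1).

### F.3 Proof of (F.2)

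Take a sequence $\varepsilon\to0$ along which $(F(X)-1)/\varepsilon$ tends to its limit superior. Let $\sigma,\tau$ be maximizers in $F(X)$, and put $Y=X^\dagger(\sigma\otimes\tau)^sX$.

*Step 1: The maximizers are almost pure.* Choosing $|0,0\rangle$ on both sides shows that $F(X)\ge1$. All entries of $Y$ except $Y_{00}$ tend to zero, and

$$Y_{00}=\langle\Gamma|\sigma^s\otimes\tau^s|\Gamma\rangle\le\|\sigma^s\|_2\|\tau^s\|_2\le(\|\sigma\|_\infty\|\tau\|_\infty)^{s-1/2}.$$

Hence $Y_{00}\to1$, and the largest eigenvalues of $\sigma$ and $\tau$ tend to $1$. Write

$$\sigma=(1-a)xx^\dagger+\sigma_1,\qquad\tau=(1-b)yy^\dagger+\tau_1,$$

where $x,y$ are now unit eigenvectors for the largest eigenvalues, $\sigma_1x=0$, $\tau_1y=0$, and $h:=a+b\to0$.

Choose phases such that $g:=\langle x\otimes y|\Gamma\rangle\ge0$. Then $g\le1$ and $g\to1$. After passing to a subsequence, we therefore have $x\to v\otimes|0\rangle$ and $y\to\bar v\otimes|0\rangle$ for a unit vector $v\in\mathbb C^2$.

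The vectors $\langle x|\Gamma\rangle$ and $\langle y|\Gamma\rangle$ have length at most $1$, so

$$Y_{00}\le(1-a)^s(1-b)^sg^2+(a^s+b^s)(1-g^2)+2a^sb^s\le1-(s-o(1))\,h.\tag{F.3}$$

For the last step, note that eventually $a^s+b^s\le(1-a)^s(1-b)^s$, and that $a^sb^s\le h^{2s}=o(h)$ because $s>\frac12$.

*Step 2: The dominant direction of $Y$.* Let $c_j=\langle x\otimes y|\xi_j\rangle/g$ and $n_j=\langle v|Z_j|v\rangle$. Then $c_j\to\ell n_j$, and so $|c|^2:=\sum_j|c_j|^2\to\ell^2$. Let $w$ be the normalization of $e_0+\sqrt\varepsilon\sum_j\bar c_je_j$. Then

$$Xw=(1+\varepsilon|c|^2)^{-1/2}\Big(\Gamma+\varepsilon\sum_j\bar c_j\xi_j\Big).$$

Since $(\sigma\otimes\tau)^s=xx^\dagger\otimes yy^\dagger+o(1)$, we have $\langle\Gamma|(\sigma\otimes\tau)^s|\xi_j\rangle=c_j+o(1)$. Together with $Y_{00}\to1$, this gives

$$\langle w|Y|w\rangle=Y_{00}+\ell^2\varepsilon+o(\varepsilon).\tag{F.4}$$

*Step 3: The remaining directions.* The vectors $f_j=e_j-\sqrt\varepsilon\,c_je_0$ span $w^\perp$, and their Gram matrix is at least the identity. Hence $1-ww^\dagger\le\sum_jf_jf_j^\dagger$. Moreover, $Xf_j=\sqrt\varepsilon\,\zeta_j$, where $\zeta_j=\xi_j-c_j\Gamma$ is orthogonal to $x\otimes y$.

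The vectors $r_j=\langle y|\zeta_j\rangle$ converge to

$$\ell(Z_j-n_j)v\otimes|0\rangle+v\otimes|j\rangle.$$

The three vectors $(Z_j-n_j)v$ lie in the one-dimensional space $v^\perp$, and their squared lengths sum to $2$. The limiting Gram matrix of the $r_j$ therefore has eigenvalues $1+2\ell^2,1,1$. By Hölder's inequality,

$$\sum_j\langle r_j|\sigma_1^s|r_j\rangle\le a^s\Big\|\sum_jr_jr_j^\dagger\Big\|_{1/(1-s)}=a^s(\Lambda+o(1)).$$

The same estimate holds on Bob's side, with $b$ in place of $a$. The term $\sigma_1^s\otimes\tau_1^s$ contributes $O(a^sb^s)=o(h^s)$. Using $a^s+b^s\le2^{1-s}h^s$, we obtain

$$\operatorname{tr}[(1-ww^\dagger)Y]\le\varepsilon\sum_j\langle\zeta_j|(\sigma\otimes\tau)^s|\zeta_j\rangle\le2^{1-s}(\Lambda+o(1))\,\varepsilon h^s.\tag{F.5}$$

*Step 4: Conclusion.* By concavity of $z\mapsto z^\alpha$, applied in an orthonormal basis containing $w$,

$$F(X)^\alpha=\operatorname{tr}[Y^\alpha]\le\langle w|Y|w\rangle^\alpha+3^{1-\alpha}\operatorname{tr}[(1-ww^\dagger)Y]^\alpha.$$

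Put $K=2^{1-s}3^s\Lambda$. By (F.3)–(F.5) and $z^\alpha\le1+\alpha(z-1)$,

$$F(X)^\alpha\le1+\alpha\ell^2\varepsilon-(1-\alpha-o(1))\,h+\big((K+o(1))\varepsilon\big)^\alpha h^{1-\alpha}+o(\varepsilon).$$

Fix $\theta\in(0,1)$. The weighted arithmetic-geometric mean inequality gives

$$\big((K+o(1))\varepsilon\big)^\alpha h^{1-\alpha}\le\alpha\theta^{-s}(K+o(1))\,\varepsilon+(1-\alpha)\theta h.$$

The total coefficient of $h$ is then eventually negative, so

$$F(X)^\alpha\le1+\alpha(\ell^2+\theta^{-s}K)\,\varepsilon+o(\varepsilon).$$

Letting $\theta\uparrow1$ proves (F.2). ∎
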